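# Contextual Set Selection From Rankings Alone: The Price of Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

People who are shown a set of options can often order them without being able to score them. When a learner observes numerical scores that are within $\epsilon$ of a $d$-dimensional linear model, selecting $k$ options is known to cost about $k\epsilon\sqrt d$ regret per step. We ask what the cost is when the learner observes only the order, and has no link function with which to recover score differences.

We show that the cost is the same, up to logarithmic factors. Our main tool is a one-sided analogue of the Kiefer–Wolfowitz theorem, which tests an order without estimating any score. We use it to obtain two algorithms. The first runs in polynomial time when each reviewer sorts the options by their misspecified scores. The second allows noisy reviewers whose noise distributions are unknown and differ from one another. Neither algorithm needs to know $\epsilon$, and their regret does not depend on the number of arms.

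## 1. Introduction

A recommender system has to choose a few items from a large catalogue, and it learns from the people who see them. A linear model describes these people only approximately. Reviewers differ from one another, and the appeal of an item can depend on what is displayed next to it.

Yang, Sen and Sanghavi (2023) formalize this as a misspecified contextual combinatorial bandit. At each of $T$ steps the learner displays $k$ of $m$ arms, whose scores are within $\epsilon$ of a linear function of their features. They obtain regret $\widetilde O(d\sqrt{kT}+k\epsilon\sqrt d\,T)$, and show that the second term is nearly unavoidable when $m$ is large. We call the factor multiplying $k\epsilon T$ the *amplification*.

Their work is motivated by users who report relative preferences, but their learner receives a number for every displayed arm. This suggests a question: **how much is misspecification amplified if the learner receives only the relative preferences?**

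The known upper bounds do not answer it, because they estimate the scores by regression. Rankings do not determine scores even approximately. Moreover, a misspecification of size $\epsilon$ can reverse every close comparison, and a reversed comparison looks exactly like a decisive one.

The **main contributions** of this paper are the following.

- **(Hardness)** The lower bound for scores carries over to rankings (Proposition 4.1). In addition, comparing new arms only against the best known arms gives regret $\Omega(kT)$ even when $\epsilon=0$ (Proposition 4.2).

- **(A design for orders)** Every ordered list of vectors in $\mathbb R^d$ admits a distribution over pairs with the following property. If some entry beats the first one by $G$ under a linear score, then the pairs are out of order by $\widetilde\Omega(G/\sqrt d)$ in root mean square (Theorem 5.1).

- **(Algorithms)** For reviewers who sort by their misspecified scores, we give a polynomial-time algorithm with amplification $\widetilde O(\sqrt d)$ (Theorem 6.1). For long horizons it comes within $O(\sqrt{\log d})$ of the lower bound for learners that see exact scores (Corollary 6.2). A second algorithm attains the same amplification with noisy reviewers (Theorem 7.1). Both allow adaptively chosen contexts and set-dependent misspecification, and both use at most one pairwise comparison per step.

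Our optimality claims concern the amplification only, and not the terms that are sublinear in $T$. The algorithm for noisy reviewers takes time exponential in $d$.

## 2. Related Work

For numerical rewards, Du et al. (2020) showed that misspecification is necessarily amplified. Lattimore et al. (2020) identified the factor $\sqrt d$, using the theorem of Kiefer and Wolfowitz (1960) for the upper bound. Foster et al. (2020) and Takemura et al. (2021) attain it in contextual problems with unknown $\epsilon$, and Yang et al. (2023) extend it to sets. We follow the model of the last paper and change its feedback.

Linear dueling bandits are usually studied with a known link function (Saha, 2021; Bengs et al., 2022; Ben Yahmed et al., 2026). The link turns a comparison into a measurement of a score difference, so regression still applies. Dudík et al. (2015) need no link, but their regret grows polynomially with the number of arms. Single-index bandits have an unknown link and numerical rewards (see Dey et al., 2026).

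Comparisons that are arbitrary below a threshold were studied by Ajtai et al. (2009) and Acharya et al. (2016). Their items have no features, so selection takes $\Omega(m)$ comparisons. Kane et al. (2017) use features to draw inferences from exact comparisons, and Hopkins et al. (2020) extend this to random noise around a well-specified model. These two papers are the closest to ours in technique. In particular, we borrow from Kane et al. the idea of sorting a random sample and examining consecutive differences. To our knowledge, no earlier work determines the price of misspecification for link-free comparisons among many arms with features.

Several other ingredients are borrowed. The two-hop graphs in Lemma B.1 come from monotonicity testing (Bhattacharyya et al., 2012; Berman et al., 2014). Our determinant argument is the one used for the eluder dimension (Russo and Van Roy, 2013), and sharpening such arguments by tensor powers follows Alon (2009). Ordering a tournament through paths of length two appears in Ajtai et al. (2009), and random audits appear in apple tasting (Helmbold et al., 2000). Our two forecasters adapt universal portfolios (Cover, 1991; Kalai and Vempala, 2002) and specialist experts (Freund et al., 1997).

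## 3. Problem Setting

At step $t$ the learner observes features $x_t(1),\dots,x_t(m)$ in the unit ball of $\mathbb R^d$. It displays a set $S_t$ of $k$ distinct arms, where $2\le k<m$, and receives a ranking of $S_t$. It observes nothing else.

We assume $d\ge2$ and $T\ge16$. We write $u_+=\max\{u,0\}$, and $\widetilde O$ hides factors polylogarithmic in $d$ and $T$.

### 3.1. Misspecified Scores and Rankings

The score of arm $i$ when it is displayed in the set $S$ is
$$r_t(i,S)=\theta_*^\top x_t(i)+\Delta_t(i,S),\qquad \|\theta_*\|_2\le1 .$$
The environment chooses the features and the function $\Delta_t$ at the start of step $t$, and it may use the whole history.

**Assumption 3.1 (Bounded Misspecification).** We have $|\Delta_t(i,S)|\le\epsilon$ for all $t,i,S$. The learner does not know $\epsilon$.

For distinct $i,j\in S_t$, let $y_t(i,j)=1$ if $i$ is ranked above $j$, and $y_t(i,j)=-1$ otherwise.

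**Definition 3.2 (Reviewers).** The reviewers are *exact* if $y_t(i,j)=1$ whenever $r_t(i,S_t)>r_t(j,S_t)$. For $\mu\in(0,1]$ and $\alpha\in\{0,1\}$, they are *$(\mu,\alpha)$-noisy* if, for the same pairs,
$$\mathbb E[y_t(i,j)\mid\text{everything that precedes the ranking}]\ \ge\ \mu\,\big(r_t(i,S_t)-r_t(j,S_t)\big)^\alpha .$$

Through $\Delta_t$, an exact reviewer can still order two arms either way when their linear scores are within $2\epsilon$. The case $\alpha=0$ is Massart noise. The case $\alpha=1$ includes sorting Bernoulli scores with random tie-breaking. It also includes Plackett–Luce reviewers with different, unknown, bounded temperatures.

### 3.2. Set Reward Function

The reward of $S$ is $f_t(S)=F\big((r_t(i,S))_{i\in S}\big)$, and the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{|S|=k}f_t(S)-f_t(S_t)\Big).$$

**Assumption 3.3.** The function $F$ is symmetric. It is nondecreasing and $1$-Lipschitz in each coordinate.

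Both examples of Yang et al. (2023), summation and probabilistic coverage, satisfy this assumption. Our algorithms need neither $F$ nor an oracle for it.

Symmetry cannot be dropped. Take $k=2$, three orthonormal arms, and a weighted sum with weights $(1,\frac12,1)$. The score vectors $(0.5,0.45,0.4)$ and $(0.5,0.45,0.05)$ produce the same rankings but have different optimal sets. Linear regret is then unavoidable even with $\epsilon=0$.

## 4. The Hardness of Learning From Rankings

In this section $F$ is the sum. The proofs are in Appendix A.

### 4.1. Regret Lower Bound

A ranking can be computed from the scores, so lower bounds for scores apply to rankings. The next statement is the bound of Lattimore et al. (2020) and Yang et al. (2023), in the form that we use as a benchmark.

**Proposition 4.1 (Lower Bound).** *Let $\Lambda=\sqrt{d/(4\log(2kT))}$ and suppose $\epsilon\Lambda\le1$. There is a fixed set of $2k^2T$ arms on which every learner has $R(T)\ge k\epsilon\Lambda T/2$ for some instance. This holds even if the learner observes the exact scores of the displayed arms.*

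### 4.2. Failure of Comparing Only With the Incumbents

The obvious way to improve a set is to test challengers against its members. With scores this works, because a losing challenger reveals how much it lost by. With rankings it can fail completely.

**Proposition 4.2 (Failure of Incumbent Comparisons).** *Let $d\ge1+64\log(2kT)$ and $\epsilon=0$. There is a fixed set of arms, including $k$ identical incumbents, with the following property. Every learner that is told only how each displayed arm compares with the incumbents has $R(T)\ge kT/8$ for some $\theta_*$.*

In this construction the incumbents beat all other arms except $k$. A successful learner must therefore compare losing arms *with each other*. The next section shows how to choose these comparisons.

## 5. A Design for Testing an Order

The Kiefer–Wolfowitz theorem gives, for any $x_1,\dots,x_m\in\mathbb R^d$, a distribution $q$ such that
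$$\max_j|\theta^\top x_j|\le\sqrt{d\,\mathbb E_{a\sim q}(\theta^\top x_a)^2}\qquad\text{for all }\theta .$$
We need a version that involves only violations of a proposed order. Think of the list $x_1,\dots,x_m$ as being ordered from best to worst, and define
$$G(\theta)=\max_j\theta^\top(x_j-x_1),\qquad v_{ab}(\theta)=\big(\theta^\top(x_b-x_a)\big)_+\quad(a\le b).$$
Thus $G$ is the loss from trusting the first entry, and $v_{ab}$ is the amount by which a pair is out of order.

The result has an integer parameter $h\ge1$, and the main case is $h=1$. Let $d_h=\binom{d+h-1}{h}$. Let $\psi(u)=u^{2h}$ on $[0,1]$ and $\psi(u)=1+2h(u-1)$ for $u>1$. This function is convex and nondecreasing, and
$$\psi(u)\le\min\{u^{2h},\,2hu\}.\tag{1}$$
For a resolution $\delta\in(0,\frac12]$, put
$$L=\lceil h\log_2(4/\delta)\rceil,\qquad n=8Ld_h,\qquad D=4\cdot64^h\,n\log_2n.\tag{2}$$

**Theorem 5.1 (One-Sided Design).** *For every list $x_1,\dots,x_m$ in the unit ball with $m\ge2$, there is a distribution $q$ on pairs $a<b$ such that*
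$$\mathbb E_{(a,b)\sim q}\,\psi\!\left(\frac{v_{ab}(\theta)}{G(\theta)}\right)\ge\frac1D\qquad\text{whenever }\|\theta\|_2\le1\text{ and }G(\theta)\ge\delta .$$
*A distribution attaining $1/(2D)$ can be computed in time polynomial in $m$, $D$ and $1/\delta$.*

For $h=1$, the constant $D$ equals $d$ up to logarithmic factors, and the theorem gives
$$G(\theta)\le\delta+\sqrt{D\;\mathbb E_q\,v_{ab}(\theta)^2}.$$
Correctly ordered pairs contribute nothing to the right side, however far apart their scores are.

*Remark 5.2.* Unlike the classical theorem, this one needs a resolution $\delta$, even in the plane. Take $m\ge4$ and $x_j=\frac12(m^{j-m},m^{2(j-m)})$. For each $i\ge2$, some $\theta$ has scores proportional to $2m^{j-i}-m^{2(j-i)}$. These values lie in $[0,2/m]$ before $i$, equal $1$ at $i$, and are negative and decreasing afterwards. Any $q$ has $q(b=i)\le1/(m-1)$ for some $i$, and for that $i$ the expectation in the theorem is $O(1/m)$.

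**Theorem 5.1 Proof Intuition:** By minimax duality, we must rule out a distribution of parameters that nearly respects every fixed pair, although each parameter has $G=1$. Sample $n$ parameters and sort their best arms by position in the list. Along the best arms of the *other* samples, each parameter sees a nearly decreasing sequence. If this sequence has fallen by $H$ before the parameter's own best arm, it must then jump by about $1+H$. The jump therefore dominates all the earlier increments together. A determinant argument shows that this can happen only $\widetilde O(d)$ times when $h=1$. Appendix B gives the proof.

## 6. Exact Reviewers

From now on $\delta=1/T$ in (2), and we set $A=D^{1/(2h)}$. This number will be the amplification. We have $D\le C^hd_h\log^2(dT)$ for an absolute constant $C$, and $d_h\le(e(1+d/h))^h$. Hence
$$A=O\Big(\sqrt{1+d/h}\;\log^{1/h}(dT)\Big).\tag{3}$$

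### 6.1. Algorithm

The algorithm uses a *forecaster*, which predicts the winner of every pair of arms. We write $i\to j$ if it predicts that $i$ beats $j$. The predictions form a tournament, which may contain cycles. The algorithm converts the tournament into an order and usually plays the first $k$ arms. Occasionally it audits one prediction, chosen with the help of Theorem 5.1.

**Algorithm 1** ORDER AND AUDIT

**Input:** degree $h$, audit probability $p$, and a forecaster. At each step $t$:

1. Obtain a tournament on the arms from the forecaster.
2. Repeatedly remove an arm of largest out-degree in the remaining tournament. Rename the arms $1,\dots,m$ in order of removal.
3. Compute designs with guarantee $1/(2D)$ for the two lists $x_t(k),\dots,x_t(m)$ and $-x_t(k),\dots,-x_t(1)$.
4. Choose one design by a fair coin and draw a pair from it. Let $a<b$ be the two arms drawn.
5. Fix a directed path of length at most two from $a$ to $b$. Choose one of its arcs $i_t\to j_t$ uniformly.
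6. With probability $1-p$, play $\{1,\dots,k\}$. Otherwise *audit*: play $i_t$, $j_t$ and $k-2$ other arms from $\{1,\dots,k\}$, and report $y_t(i_t,j_t)$ to the forecaster.

The path in step 5 exists. Otherwise, when $a$ was removed, $b$ would have beaten $a$ and all remaining out-neighbours of $a$, and so would have had larger out-degree.

**The volume forecaster.** Let $g=2h+1$, and define the set of scales $\Gamma=\{1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$. For $w\in[-1,1]^{d_g}$, indexed by the multi-indices $\beta$ of degree $g$, define the odd polynomial
$$P_w(z)=\sum_{|\beta|=g}\binom g\beta w_\beta z^\beta .$$
The choice $w^*_\beta=\theta_*^\beta$ gives $P_{w^*}(z)=(\theta_*^\top z)^g$. For $\tau\in\Gamma$, let
$$b_{w,\tau}(z)=1+\operatorname{clip}\big(P_w(z)/\tau^g\big),$$
where $\operatorname{clip}$ is the projection onto $[-1,1]$.

An audit is a *mistake* if $j_t$ is ranked above $i_t$. After a mistake, the forecaster appends $x_t(j_t)-x_t(i_t)$ to a list $\mathcal M$. It ignores all other audits. To make its predictions, it considers
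$$U(i,j)=\mathbb E_{w,\tau}\Big[b_{w,\tau}\big(x_t(i)-x_t(j)\big)\prod_{z\in\mathcal M}b_{w,\tau}(z)\Big],\tag{4}$$
where $w$ and $\tau$ are uniform. It estimates these numbers within a factor $e^{\pm1/(2T)}$, with total failure probability at most $1/T$ over the whole run. It predicts $i\to j$ if the estimate of $U(i,j)$ exceeds that of $U(j,i)$, and breaks ties arbitrarily. Each $U(i,j)$ is a weighted sum of volumes of polytopes, so the estimates can be computed efficiently.

### 6.2. Regret Analysis

**Theorem 6.1 (Regret With Exact Reviewers).** *Let $B=h^2d_{2h+1}D\log(dT)$ and $p=\min\{1,\sqrt{kB/T}\}$. With exact reviewers, Algorithm 1 with the volume forecaster satisfies*
$$R(T)=O\big(A\,k\epsilon T+\sqrt{kBT}+kB\big).$$
*For rational features, its running time is polynomial in $m$, $T$, $B$ and the bit length of the features. In particular, $h=1$ gives a polynomial-time algorithm with*
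$$R(T)=\widetilde O\big(k\epsilon\sqrt d\,T+d^2\sqrt{kT}+kd^4\big).$$

The constant in $O(\cdot)$ is absolute, so we may let $h$ grow with the horizon.

**Corollary 6.2.** *There is an absolute constant $C_1$ such that, if $\log T\ge C_1\log d\,\log\log T$, a choice of $h$ gives polynomial running time and*
$$R(T)=O\left(k\epsilon T\sqrt{1+\frac{d\log d}{\log T}}\right)+\widetilde O\big(kT^{3/4}\big).$$

For $k\le T\le e^d$, this amplification is within $O(\sqrt{\log d})$ of Proposition 4.1. In this range, replacing rankings by exact scores can therefore improve the worst-case amplification by at most that factor.

**Theorem 6.1 Proof Intuition:** Take $h=1$, and let $v$ be the amount by which an audited prediction is wrong under $\theta_*$. By Theorem 5.1, the regret per slot is about $\sqrt{d\,\mathbb Ev^2}$, so we need $\mathbb Ev^2\lesssim\epsilon^2$. The product in (4) is the wealth of a gambler who bets according to $w$, and the forecaster keeps the average wealth bounded. The gambler $w^*$ doubles its wealth on every mistake with $v>\tau$. It loses only a fraction $O((\epsilon/\tau)^3)$ on a comparison that misspecification has reversed. Hence errors above $\tau$ have frequency $O((\epsilon/\tau)^3)$, which gives the required second moment. With linear bets the tail would be $\epsilon/\tau$, and this argument would give amplification of order $d$. Appendix C gives the proof.

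## 7. Noisy Reviewers

With noisy reviewers, even a correct prediction can lose an audit. We keep Algorithm 1 and replace the forecaster.

**Algorithm.** The *betting forecaster* knows $\mu$ and $\alpha$. Let $\mathcal N$ be a $1/(2T)$-net of the unit ball with $|\mathcal N|\le(1+4T)^d$. Each expert $e=(\theta,\tau)\in\mathcal N\times\Gamma$ has initial wealth $W_e=1$ and stake $\eta_e=\mu\tau^\alpha/4$. The expert *backs $i$ against $j$* if
$$\theta^\top\big(x_t(i)-x_t(j)\big)>7\tau/8 .$$
Let $Q(i,j)$ be the sum of $\eta_eW_e$ over these experts. The forecaster orients each pair so that $i\to j$ implies $Q(i,j)\ge Q(j,i)$.

After an audit of $i\to j$ with outcome $y=y_t(i,j)$, let $\kappa=Q(j,i)/Q(i,j)\in[0,1]$, with $0/0=0$. The update is
$$W_e\leftarrow\begin{cases}W_e(1+\kappa\eta_ey)&\text{if }e\text{ backs }i,\\ W_e(1-\eta_ey)&\text{if }e\text{ backs }j,\\ W_e&\text{otherwise.}\end{cases}\tag{5}$$

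**Regret Analysis.** Noise affects only the sublinear terms.

**Theorem 7.1 (Regret With Noisy Reviewers).** *Let $B'=h\,d\,D\log^2(T)/\mu^2$. With $(\mu,\alpha)$-noisy reviewers and a choice of $p$ that does not depend on $\epsilon$, Algorithm 1 with the betting forecaster satisfies*
$$R(T)=O(A\,k\epsilon T)+\begin{cases}O\big(\sqrt{kB'T}+kB'\big)&\text{if }\alpha=0,\\ O\big((kT)^{2/3}B'^{1/3}+k\sqrt{B'T}\big)&\text{if }\alpha=1.\end{cases}$$

For $h=1$, constant $\mu$ and $T\ge k^2d^2$, the two bounds are
$$\widetilde O\big(k\epsilon\sqrt d\,T+d\sqrt{kT}\big)\qquad\text{and}\qquad\widetilde O\big(k\epsilon\sqrt d\,T+(kdT)^{2/3}\big).$$
The first is the rate that Yang et al. (2023) state for numerical scores.

**Theorem 7.1 Proof Intuition:** The factor $\kappa$ balances the bets, so the total wealth is constant. An expert near $\theta_*$ whose scale is well above $\epsilon$ makes only favourable bets. It bets its full stake whenever the forecaster is wrong by more than that scale. Such errors must therefore be rare. Appendix D gives the proof.

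## A. Proofs of Section 4

Let $M=2kT$. For independent uniform $a,a'\in\{\pm1/\sqrt d\}^d$, Hoeffding's inequality gives $\Pr(|a^\top a'|>u)\le2e^{-du^2/2}$. By a union bound, there are unit vectors $a_1,\dots,a_M$ with
$$|a_i^\top a_j|\le\sqrt{4\log(M)/d}\qquad\text{for all }i\ne j.\tag{6}$$

### A.1. Proof of Proposition 4.1

Let group $j$ consist of $k$ arms with feature $a_j$. Draw $J$ uniformly from $[M]$ and set $\theta_*=\epsilon\Lambda a_J$. Give score $\epsilon\Lambda$ to group $J$ and score $0$ to all other arms. By (6), Assumption 3.1 holds.

Fix the learner's random seed. When all observed scores are zero, the learner displays arms from at most $kT=M/2$ groups. With probability at least $1/2$, group $J$ is not among them. The actual run then coincides with this one, and its regret is $k\epsilon\Lambda T$. Averaging over the seed and $J$ proves the claim. ∎

### A.2. Proof of Proposition 4.2

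Apply (6) in dimension $d-1$, so that $|a_i^\top a_j|\le1/4$. The incumbents have feature $0$, and group $j$ consists of $k$ arms with feature $(a_j,-\frac12)/\sqrt2$. Set $\theta_*=(a_J,1)/\sqrt2$ with $J$ uniform. Group $J$ has score $1/4$, and every other group has score at most $-1/8$.

The incumbents win against every group other than $J$. As in Section A.1, with probability at least $1/2$ group $J$ is never displayed. Every step then has regret at least $k/4$. ∎

## B. Proofs of Section 5

We first show that a sequence is close to a nonincreasing one if it has small violations on a fixed sparse set of pairs.

**Lemma B.1.** *There is a set $E$ of at most $n\log_2n$ pairs $a<b$ in $\{0,\dots,n-1\}$ with the following property. Every $Z\in\mathbb R^n$ can be written as $Z=Y+e$, where $Y$ is nonincreasing and*
$$\sum_l|e_l|^{2h}\le2\sum_{(a,b)\in E}(Z_b-Z_a)_+^{2h}.$$

*Proof.* Join a middle index to all other indices, and recurse on its two sides. Each side has size at most $n/2$, so induction gives $|E|\le n\log_2n$. Write $a\rightsquigarrow b$ if $a=b$ or $(a,b)\in E$. For all $a\le b$ there is an index $c$ with $a\rightsquigarrow c\rightsquigarrow b$, namely the first middle index chosen in $[a,b]$.

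Define
$$\underline Z_l=\min_{c\rightsquigarrow l}Z_c,\qquad\overline Z_l=\max_{l\rightsquigarrow c}Z_c,\qquad Y_l=\max_{b\ge l}\underline Z_b .$$
The sequence $Y$ is nonincreasing. For $l\le b$, the intermediate index $c$ gives $\underline Z_b\le Z_c\le\overline Z_l$. Hence both $Y_l$ and $Z_l$ lie in $[\underline Z_l,\overline Z_l]$, and
$$|Z_l-Y_l|\le\max\{Z_l-\underline Z_l,\ \overline Z_l-Z_l\}.$$
The right side is either zero or equal to $(Z_b-Z_a)_+$ for some pair $(a,b)\in E$ containing $l$. Each pair contains two indices, so the claim follows. ∎

### B.1. Proof of Theorem 5.1

**Duality.** Let $\Theta=\{\theta:\|\theta\|_2\le1/\delta,\ G(\theta)=1\}$. Every $\theta$ in the theorem has $\theta/G(\theta)\in\Theta$, so we may assume that $\Theta$ is nonempty. Consider the game in which one player chooses a pair $a<b$, the other chooses $\theta\in\Theta$, and the payoff is $\psi(v_{ab}(\theta))$. We must show that its value is at least $1/D$.

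Suppose it is not. The payoff vectors $(\psi(v_{ab}(\theta)))_{a<b}$ form a compact set in a finite-dimensional space. The minimax theorem, applied to its convex hull, gives a finitely supported distribution $\nu$ on $\Theta$ with
$$\mathbb E_{\theta\sim\nu}\,\psi(v_{ab}(\theta))<1/D\qquad\text{for all }a\le b.\tag{7}$$
The case $a=b$ is included because $v_{aa}=0$.

**Sampling.** Draw $\theta_1,\dots,\theta_n$ independently from $\nu$. Let $j_i$ be the least index with $\theta_i^\top(x_{j_i}-x_1)=1$. For each $i$, form a list of $n$ indices: first the index $1$, and then the indices $j_l$ with $l\ne i$ in nondecreasing order. Let $Z^i_0,\dots,Z^i_{n-1}$ be the scores under $\theta_i$ of the vectors with these indices, and let
$$V_i=\sum_{(a,b)\in E}\psi\big((Z^i_b-Z^i_a)_+\big).$$
The list is independent of $\theta_i$, so (7) gives $\mathbb EV_i\le|E|/D\le64^{-h}/4$.

Call $i$ *good* if $V_i\le64^{-h}/2$. By Markov's inequality, each $i$ is good with probability at least $1/2$. Fix an outcome with at least $n/2$ good samples, and relabel the samples so that $j_1\le\dots\le j_n$. Put $j_0=1$ and $z_l=x_{j_l}-x_{j_{l-1}}$.

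**A good sample makes a large jump.** Let $i$ be good. Since $V_i<1$, every argument of $\psi$ in $V_i$ is below $1$, where $\psi(u)=u^{2h}$. Lemma B.1 therefore gives $Z^i=Y+e$ with $Y$ nonincreasing and $\|e\|_{2h}\le1/8$.

For $0\le l<i$ we have $Z^i_l=\theta_i^\top x_{j_l}$. Let $H=Y_0-Y_{i-1}\ge0$. The increments of $Y_0,\dots,Y_{i-1}$ have $\ell_1$ norm $H$, and hence $\ell_{2h}$ norm at most $H$. By the triangle inequality,
$$\Big(\sum_{l=1}^{i-1}(\theta_i^\top z_l)^{2h}\Big)^{1/(2h)}\le H+2\|e\|_{2h}\le H+\tfrac14.\tag{8}$$
On the other hand, the definition of $j_i$ gives
$$\theta_i^\top z_i=1+Z^i_0-Z^i_{i-1}\ge H+\tfrac34.\tag{9}$$

**Counting the jumps.** Define $\varphi(z)=\big(\binom h\beta^{1/2}z^\beta\big)_{|\beta|=h}\in\mathbb R^{d_h}$, so that $\varphi(\theta)^\top\varphi(z)=(\theta^\top z)^h$. Let
$$\Sigma_i=(\delta/2)^{2h}I+\sum_{l=1}^i\varphi(z_l)\varphi(z_l)^\top .$$
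For good $i$, the bound $\|\theta_i\|_2\le1/\delta$ together with (8) and (9) yields
$$\|\varphi(\theta_i)\|^2_{\Sigma_{i-1}}\le(\tfrac12)^{2h}+(H+\tfrac14)^{2h}\le(H+\tfrac34)^{2h}\le\big(\varphi(\theta_i)^\top\varphi(z_i)\big)^2 .$$
By Cauchy–Schwarz, $\|\varphi(z_i)\|^2_{\Sigma_{i-1}^{-1}}\ge1$, and so $\det\Sigma_i\ge2\det\Sigma_{i-1}$. The determinant does not decrease at the other indices.

We have $\|\varphi(z_l)\|_2^2\le4^h$. The AM–GM inequality for the eigenvalues of $\Sigma_n$ then gives
$$2^{n/2}\le\frac{\det\Sigma_n}{\det\Sigma_0}\le\Big(1+\frac n{d_h}\Big(\frac4\delta\Big)^{2h}\Big)^{d_h}.$$
With $n=8Ld_h$, this implies $16^L\le1+8L\,4^L$. That is false for $L\ge3$, and $\delta\le\frac12$ ensures $L\ge3$. This contradiction proves that the design exists.

**Computation.** Replacing $G(\theta)=1$ by $G(\theta)\ge1$ in the definition of $\Theta$ does not change the minimum payoff against any $q$, because $\psi$ is nondecreasing. The enlarged set is the union of the $m$ convex sets
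$$\{\theta:\|\theta\|_2\le1/\delta,\ \theta^\top(x_j-x_1)\ge1\}.$$
On each of them, the payoff against $q$ is convex, is $4h$-Lipschitz, and takes values in $[0,4h/\delta]$. Projected subgradient descent thus finds a best response within $1/(4D)$ in polynomial time. Multiplicative weights over the pairs, played against these responses for $O((hD/\delta)^2\log m)$ iterations, gives an average strategy within $1/(2D)$ of the value (Freund and Schapire, 1999). ∎

## C. Proofs of Section 6

Let $\bar\epsilon=\max\{\epsilon,1/T\}$. If $\bar\epsilon>1/8$, then $\epsilon>1/8$ and every step has regret at most $k(2+2\epsilon)=O(k\epsilon)$. Theorems 6.1 and 7.1 are then trivial, so we assume $\bar\epsilon\le1/8$.

Let $\tau_0$ be the smallest scale in $\Gamma$ that is at least $8\bar\epsilon$. Then $\tau_0<16\bar\epsilon$. All sums over $\tau$ below run over the scales $\tau\ge\tau_0$ in $\Gamma$. Define the error of the chosen prediction by
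$$v_t=\big(\theta_*^\top(x_t(j_t)-x_t(i_t))\big)_+\in[0,2].$$
Let $N$ be the number of audits, so that $\mathbb EN=pT$. Let $N_\tau$ be the number of audits with $v_t>\tau$. For $s>0$, let
$$\omega_s(v)=\min\{(2v)^{2h}s^{1-2h},\ 4hv\}.$$

The first lemma reduces the regret to the counts $N_\tau$. It holds for any forecaster and any reviewers.

**Lemma C.1.** *For every $s\ge2A\tau_0$, Algorithm 1 satisfies*
$$R(T)\le19ksT+4pT+\frac{16kD}p\sum_\tau\omega_s(2\tau)\,\mathbb EN_\tau .$$

*Proof.* Fix a step $t$ and use the arm names from step 2. Let $Z_i=\theta_*^\top x_t(i)$ and
$$G_t=\max\Big\{\max_{j\ge k}(Z_j-Z_k),\ \max_{i\le k}(Z_k-Z_i)\Big\}.$$

Match an optimal set with $\{1,\dots,k\}$, matching each common arm with itself. Every other matched pair has the form $j>k\ge i$ and satisfies $Z_j-Z_i\le2G_t$. An audit replaces at most two arms of $\{1,\dots,k\}$, and each replacement changes one linear score by at most $2$. Assumption 3.3 gives $F(u)-F(u')\le\sum_l(u_l-u'_l)_+$ for any matching of coordinates. The regret at step $t$ is therefore at most
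$$2kG_t+2k\epsilon+4\cdot\mathbb 1\{t\text{ is an audit}\}.\tag{10}$$

The two terms in $G_t$ are the values of $G(\theta_*)$ for the two lists in step 3. In either list, the violation of the pair consisting of arms $a<b$ is $(Z_b-Z_a)_+$. Some arc on the path from $a$ to $b$ has error at least half of this violation.

Let $\mathbb E_t$ denote expectation conditional on everything before step 4. The list attaining $G_t$ is chosen with probability at least $1/2$. Given the pair, such an arc is chosen with probability at least $1/2$. If $G_t\ge1/T$, Theorem 5.1 therefore gives
$$\mathbb E_t\,\psi(2v_t/G_t)\ge\frac1{8D}.$$
Note that $s\ge16\bar\epsilon\ge1/T$. If $G_t\ge s$, then (1) gives $G_t\,\psi(2v_t/G_t)\le\omega_s(v_t)$. Hence, in all cases,
$$G_t\le s+8D\,\mathbb E_t\,\omega_s(v_t).\tag{11}$$

The audit coin is independent of $v_t$, so
$$\mathbb E\sum_t\omega_s(v_t)=\frac1p\,\mathbb E\sum_{\text{audits}}\omega_s(v_t).$$
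Every $v\in(\tau_0,2]$ lies in $(\tau,2\tau]$ for one scale $\tau\ge\tau_0$. Also $\omega_s(\tau_0)\le s/D$, because $s\ge2A\tau_0$. Thus
$$\sum_{\text{audits}}\omega_s(v_t)\le\frac{Ns}D+\sum_\tau\omega_s(2\tau)N_\tau .$$
Summing (10) over $t$, and using (11) and $2\epsilon\le s$, proves the lemma. ∎

**Lemma C.2.** *With exact reviewers, the volume forecaster satisfies, for every scale $\tau\ge\tau_0$,*
$$\mathbb EN_\tau\le K+8pT\,(2\bar\epsilon/\tau)^{g},\qquad\text{where }K=O\big(h\,d_g\log(dT)\big).$$

*Proof.* Suppose first that all estimates are accurate. Let
$$\Phi=\mathbb E_{w,\tau}\prod_{z\in\mathcal M}b_{w,\tau}(z),$$
which is initially $1$. Since $P_w$ and $\operatorname{clip}$ are odd, $U(i,j)+U(j,i)=2\Phi$. If $i\to j$, then $U(j,i)\le e^{1/T}U(i,j)$, and hence $U(j,i)\le e^{1/T}\Phi$. A mistake on this arc replaces $\Phi$ by $U(j,i)$. So $\Phi\le e$ at the end of the run.

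We now bound $\Phi$ from below. Fix $\tau\ge\tau_0$ and let $\rho=(2\sqrt d\,T)^{-g}$. The vectors $w\in[-1,1]^{d_g}$ with $\|w-w^*\|_\infty\le\rho$ have probability at least $(\rho/2)^{d_g}$. For such $w$ and for $\|z\|_2\le2$,
$$|P_w(z)-(\theta_*^\top z)^g|\le\rho\|z\|_1^g\le\bar\epsilon^{\,g}.$$
We use two bounds on the factors $b_{w,\tau}(z)$.

- Every $z\in\mathcal M$ has $\theta_*^\top z\ge-2\epsilon$, because the reviewer is exact. So $P_w(z)/\tau^g\ge-2(2\bar\epsilon/\tau)^g\ge-1/32$. Since $\log(1+u)\ge2u$ on $[-\frac12,0]$, we get $\log b_{w,\tau}(z)\ge-4(2\bar\epsilon/\tau)^g$.

- An audit with $v_t>\tau$ is a mistake, because $\tau>2\epsilon$. Its vector has $P_w(z)/\tau^g\ge1-8^{-3}$, so $\log b_{w,\tau}(z)\ge1/2$.

Combining them gives
$$1\ge\log\Phi\ge-\log|\Gamma|-d_g\log(2/\rho)+\tfrac12N_\tau-4N(2\bar\epsilon/\tau)^g .$$
Rearrange and take expectations. The event that some estimate fails has probability at most $1/T$, and adds at most $1$ to $\mathbb EN_\tau$. ∎

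### C.1. Proof of Theorem 6.1

Apply Lemma C.1 with $s=2A\tau_0\le32A\bar\epsilon$, and insert Lemma C.2. The bound $\omega_s(2\tau)\le8h\tau$ gives
$$\sum_\tau\omega_s(2\tau)K\le16hK .$$
Next, use $\omega_s(2\tau)\le(4\tau)^{2h}s^{1-2h}$, $g=2h+1$ and $\sum_\tau2\bar\epsilon/\tau\le1/2$. These give
$$\sum_\tau\omega_s(2\tau)\,8pT\Big(\frac{2\bar\epsilon}\tau\Big)^g\le8pT\,s^{1-2h}(8\bar\epsilon)^{2h}\sum_\tau\frac{2\bar\epsilon}\tau\le4pT\,s^{1-2h}\tau_0^{2h}\le\frac{pTs}D .$$
Therefore
$$R(T)\le35ksT+4pT+\frac{256\,hkDK}p=O\Big(Ak\bar\epsilon T+pT+\frac{kB}p\Big).$$
We have $Ak\bar\epsilon T\le Ak\epsilon T+kA$ and $A\le B$. The choice of $p$ now gives the regret bound.

It remains to bound the running time. For fixed $\tau$ and vectors $z_1,\dots,z_u$, the integral of $\prod_lb_{w,\tau}(z_l)$ over $w\in[-1,1]^{d_g}$ equals the volume of
$$\big\{(w,\xi)\in[-1,1]^{d_g}\times[0,2]^u:\ \xi_l\le1+P_w(z_l)/\tau^g\ \text{ for all }l\big\}.$$
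Since $P_w(z)$ is linear in $w$, this is a rational polytope of dimension at most $d_g+T$. Linear programming decides whether its volume is zero. If it is not, the algorithm of Dyer, Frieze and Kannan (1991) approximates the volume within a factor $1\pm\zeta$ with failure probability $\zeta'$. It takes time polynomial in the description length, $1/\zeta$ and $\log(1/\zeta')$.

The whole run needs at most $m^2|\Gamma|T$ such estimates, each with $\zeta=1/(4T)$. The designs are computed as in Theorem 5.1. ∎

### C.2. Proof of Corollary 6.2

We have $d_h\le d^h$ and $d\ge2$. So there is an absolute constant $C_1$ such that $B\le d^{C_1h/2}\log^3(dT)$ for all $h\ge1$. Take
$$h=\left\lfloor\frac{\log T}{C_1\log d}\right\rfloor\ge1 .$$
Then $B=\widetilde O(\sqrt T)$. The running time is thus polynomial, and $\sqrt{kBT}+kB=\widetilde O(kT^{3/4})$.

The hypothesis gives $h\ge\frac12\log\log T$ and $d\le T$, so $\log^{1/h}(dT)=O(1)$. Equation (3) now gives $A=O\big(\sqrt{1+d\log d/\log T}\big)$. ∎

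## D. Proofs of Section 7

We keep the notation of Appendix C.

**Lemma D.1.** *With $(\mu,\alpha)$-noisy reviewers, the betting forecaster satisfies, for every scale $\tau\ge\tau_0$,*
$$\mathbb EN_\tau\le\frac{K'}{\tau^{2\alpha}},\qquad\text{where }K'=\frac{16\log(|\mathcal N||\Gamma|)}{\mu^2}=O\Big(\frac{d\log T}{\mu^2}\Big).$$

*Proof.* The update (5) changes the total wealth by $y\,(\kappa Q(i,j)-Q(j,i))=0$. Every wealth stays positive, because $\eta_e\le1/4$. Hence no wealth ever exceeds $|\mathcal N||\Gamma|$.

Let $e=(\theta,\tau)$ with $\|\theta-\theta_*\|_2\le1/(2T)$. On the difference of any two features, $\theta$ and $\theta_*$ differ by at most $1/T\le\tau/8$. Suppose that $e$ backs one arm of an audited pair. The score of that arm then exceeds the score of the other by more than $3\tau/4-2\epsilon\ge\tau/2$. Let $\sigma=1$ if the backed arm wins, and $\sigma=-1$ otherwise. Conditionally on everything that precedes the ranking, Definition 3.2 gives
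$$\mathbb E\sigma\ge\mu(\tau/2)^\alpha\ge2\eta_e .$$

The wealth of $e$ is multiplied by $1+c\sigma$, where $c\in[0,\eta_e]$ is fixed before the ranking. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the conditional expected increase of $\log W_e$ is at least
$$2\eta_ec-c^2\ge\eta_ec\ge0 .$$
If $v_t>\tau$, then $e$ backs $j_t$, so $c=\eta_e$ and the expected increase is at least $\eta_e^2$. Summing over the audits gives
$$\eta_e^2\,\mathbb EN_\tau\le\mathbb E\log W_e\le\log(|\mathcal N||\Gamma|).$$
Substituting $\eta_e=\mu\tau^\alpha/4$ completes the proof. ∎

### D.1. Proof of Theorem 7.1

**The case $\alpha=0$.** Apply Lemma C.1 with $s=2A\tau_0$. By Lemma D.1 and $\omega_s(2\tau)\le8h\tau$, we have $\sum_\tau\omega_s(2\tau)\,\mathbb EN_\tau\le16hK'$. Thus
$$R(T)=O\Big(Ak\bar\epsilon T+pT+\frac{kB'}p\Big).$$
Take $p=\min\{1,\sqrt{kB'/T}\}$.

**The case $\alpha=1$.** We have $\omega_s(v)\le8hv^2/s$ for all $v$. This follows from the first term in the definition of $\omega_s$ when $2v\le s$, and from the second term otherwise. Lemma D.1 then gives
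$$\sum_\tau\omega_s(2\tau)\,\mathbb EN_\tau\le\frac{32h|\Gamma|K'}s .$$
By Lemma C.1, $R(T)=O\big(ksT+pT+kB'/(ps)\big)$ for every $s\ge2A\tau_0$. The parameter $s$ appears only in the analysis, so we may set $s=2A\tau_0+\sqrt{B'/(pT)}$. This yields
$$R(T)=O\Big(Ak\bar\epsilon T+pT+k\sqrt{B'T/p}\Big).$$
Take $p=\min\{1,(k^2B'/T)^{1/3}\}$.

In both cases, $Ak\bar\epsilon T\le Ak\epsilon T+kA$ and $A\le\sqrt{B'}$. The stated bounds follow. ∎
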